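\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{How Far Can a Marine Vehicle Be Guided Safely?\\ A Cubic Law for Common-Speed Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a ship with constant speed and bounded turn rate among any number of obstacles that hold arbitrary headings and share one speed. All vessels are initially at least $D$ apart, after which the obstacles may cluster and overlap freely. For a fixed speed ratio, and $D$ large compared with the safe distance $C_s$ and the turning radius, we prove that the worst-case safe range is of order $D^3/C_s^2$, up to logarithmic factors. To the same precision, (i) a waypoint at distance $L$ can be reached exactly while $L$ is below $D^2/C_s$, and (ii) between these two scales the smallest circle of acceptance that can be guaranteed has radius $L^2C_s^2/D^3$. A guidance law that makes one random draw at departure, and senses only to a distance of order $D$, attains these limits with any fixed probability below one. The matching impossibility results hold even for a ship that sees all the traffic and turns instantly. For obstacles with arbitrary bounded speeds we obtain a weaker guarantee.
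\end{abstract}

\section{Introduction}
An autonomous vessel on a long passage meets many other ships, and neither their number nor their later arrangement is under its control. A safety guarantee for such a passage should hold for any number of obstacles, under conditions that can be checked at departure.

Singh et al.~\cite{singh} study finite-time waypoint reaching for a constant-speed ship that avoids obstacles by means of virtual waypoints. Their theorems treat one static or one dynamic obstacle. They also consider many obstacles with constant headings and a common speed, assuming that the most dangerous obstacle does not change during a maneuver, and they leave the general case open.

Other available guarantees restrict the traffic in different ways. Velocity obstacles \cite{fiorini} and control barrier functions \cite{trende,sah} give constraints that protect the vehicle while they remain jointly feasible. Matveev, Hoy and Savkin \cite{matveev} prove safety and progress among any number of obstacles, provided that these are slower than the vehicle and stay separated \emph{at all times}. Evasion results allow obstacles to cluster, but they need a speed advantage and their bounds deteriorate with the number of obstacles \cite{chernousko,balister,gillott}. Karaman and Frazzoli \cite{karaman} treat unbounded fields of obstacles that are static and random. Exact planning among moving obstacles is NP-hard in general \cite{canny}.

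This work takes the many-obstacle model of \cite{singh} and assumes only that the vessels are $D$ apart \emph{at the initial time}, with $D$ large compared with the safe distance $C_s$ and the turning radius. The obstacles may be faster than the ship, and their number is unrestricted. A natural guess for the safe range is the mean free path $D^2/C_s$. We show that the range is in fact $D^3/C_s^2$, up to logarithmic factors, and we determine to the same precision how accurately a waypoint can be reached within this range. In particular, no initial spacing guarantees safety on voyages of unlimited length, whatever algorithm is used. We know of no earlier bounds, positive or negative, of this order.

The positive result rests on two facts. First, about $D/C_s$ obstacles must gather in a region of size $D$ to obstruct the ship there. Second, common-speed traffic cannot gather like this in many places, so a randomly drawn route is likely to miss all of them. The second fact is a form of the $L^2$ estimate of Mockenhaupt, Seeger and Sogge for the Nikodym maximal function over light rays \cite{mss}; see also \cite{sheri}. We include a short proof of the form that we need. Our grid of maneuvers is a state lattice in the sense of \cite{pivtoraiko}, and randomizing a route against worst-case congestion goes back to \cite{valiant}. For the negative result, we hide many contracting rings of obstacles in a single well-spaced initial configuration.

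Section 2 fixes the model. Section 3 presents the guidance law and its guarantees, and Section 4 gives the matching limits. Section 5 treats obstacles with different speeds. Section 6 combines and discusses the results, and Section 7 concludes. The proofs are in the Appendix.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\cB(z,r)$ for the closed disc with center $z$ and radius $r$, and $e(\theta)=(\cos\theta,\sin\theta)$. The cardinality of a finite set $S$, or the area of a region $S$, is $|S|$.

\subsection{Marine Craft Dynamics}
As in \cite{singh}, the position $p=(x,y)$ and heading $\psi$ of the ship satisfy
\begin{equation}\label{ship}
\dot p=v\,e(\psi),\qquad \dot\psi=-a\psi+au,
\end{equation}
with constants $v,a>0$. A trajectory is \emph{admissible} if $|\dot\psi|\le\omega$, and $r_t=v/\omega$ is the turning radius. We fix a largest course deviation $\beta\in(0,\pi/4]$. Our law keeps $|\psi|\le\beta$ and uses only the inputs $u=\psi$ and $u=\psi\pm\omega/a$, so that $|u|\le\beta+\omega/a$. The ship starts at $p(0)=0$ with $\psi(0)=0$, facing the waypoint $p_w=(L,0)$.

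\subsection{Obstacle Dynamics}
A \emph{traffic} is a finite family of obstacles
\begin{equation}\label{obs}
p_i(t)=s_i+v_o\,t\,e(\theta_i),\qquad i=1,\dots,M,
\end{equation}
where $v_o>0$ is the common speed. The number $M$ and the headings $\theta_i$ are arbitrary. Obstacles do not interact and may pass through each other.

\begin{assumption}\label{a1}
$\|s_i\|\ge D$ and $\|s_i-s_j\|\ge D$ for all $i\ne j$.
\end{assumption}

\subsection{Control Design Objectives}
A trajectory is \emph{safe} on a time interval if $\|p(t)-p_i(t)\|>C_s$ throughout that interval for every $i$. The objective is to enter the circle of acceptance $\cB(p_w,\delta)$ at a finite time $T_F$ while being safe on $[0,T_F]$. Using square unsafe sets, as in \cite{singh}, changes only the constants. We put
\[
K=D/C_s .
\]
The symbols $c,C,c_0,K_0$ denote positive constants that depend only on $v/v_o$ and $\beta$. The values of $c$ and $C$ may change from line to line.

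\begin{assumption}\label{a2}
$K\ge K_0$ and $r_t\le c_0D$, where $K_0$ is sufficiently large and $c_0$ is sufficiently small.
\end{assumption}

Theorems are stated in physical units. The guidance law, the lemmas and the proofs use \emph{normalized units}, in which
\[
D=1,\qquad v+v_o=1,\qquad C_s=1/K .
\]

\subsection{Bessel Functions and Kakeya Estimates}
We use the following classical facts about Bessel functions \cite[\S2.22, \S3.31, \S13.41]{watson}. For real $r,\theta$ and integers $m,m'\ge1$,
\begin{gather}
\ee^{-\ii r\cos\theta}=J_0(r)+2\sum_{m\ge1}(-\ii)^mJ_m(r)\cos m\theta,\label{ja}\\
|J_0(r)|\le1,\qquad |J_m(r)|\le (|r|/2)^m/m!,\label{jb}\\
\int_{\R}J_m(r)J_{m'}(r)\frac{dr}{|r|}=\begin{cases}1/m,&m=m',\\0,&m\ne m'.\end{cases}\label{jo}
\end{gather}
In \eqref{jo} the integrand is odd when $m-m'$ is odd. Otherwise it is even, and the Weber--Schafheitlin formula applies.

Section 5 also uses the following statement, for an exponent $\gamma>1$.

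\medskip\noindent\textbf{Estimate $\mathsf K(\gamma)$.} For every $\epsilon>0$ and $0<\varrho\le1$, any tubes $\mathcal T_i\subset\R^3$ of length $1$ and radius $\varrho$ with $\varrho$-separated directions satisfy
\[
\int_{\R^3}\Big(\sum_i\mathbf 1_{\mathcal T_i}\Big)^{\gamma}\le C_\epsilon\,\varrho^{\,3-2\gamma-\epsilon}.
\]
This is the usual dual form of the Kakeya maximal inequality. Wolff \cite{wolff} proved $\mathsf K(5/3)$. The recent preprint \cite{openai} gives $\mathsf K(3/2)$.

\section{Waypoint Reaching}
In this section we define the guidance law, bound the congestion that the traffic can create, and state the resulting guarantees.

\subsection{Guidance Law}
The ship sails in \emph{legs} of duration $\tau=1/4$. A leg consists of straight runs on the headings $0$, $-\beta$ and $\beta$, in this order, each followed by a full-rate turn to the next heading. The last turn restores the heading $0$.

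Let $\triangle$ be the triangle with vertices $e(0)$, $e(-\beta)$, $e(\beta)$, and let $\cB(\zeta,\rho)$ be its inscribed disc. Put
\[
q_0=v\tau\zeta,\qquad g=v\tau\rho/5 .
\]
The point $\zeta$ lies on the positive $x$-axis, and $\rho\le\sin\beta\le\cos\beta\le\|\zeta\|\le1-\rho$. Hence
\begin{equation}\label{gb}
g\le(\sin\beta)/20,\qquad 5g\le\|q_0\|\le v\tau-5g .
\end{equation}
By Assumption \ref{a2} we may take $12r_t\le g$ and $gK\ge2$. In particular, $K\ge40$.

\begin{lemma}\label{leg}
Every vector in $\cB(q_0,4g)$ is the displacement of exactly one leg.
\end{lemma}

The law has a parameter $\alpha\in[0,1]$. At departure it draws $U_1,U_2$ independently and uniformly from $[-1,1]$, and sets
\[
q=(q_1,q_2)=q_0+g\,(U_1,\alpha U_2),\qquad k_F=\lfloor (L-\tfrac12)/q_1\rfloor .
\]
By \eqref{gb},
\begin{equation}\label{qb}
4g\le q_1\le\|q\|\le v\tau,\qquad k_F\le \bar k:=\frac{L}{4g},\qquad \tfrac12\le L-k_Fq_1\le\tfrac34 .
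\end{equation}
The candidate virtual waypoints for the time $k\tau$, $0\le k\le k_F$, form the \emph{gate}
\[
G_k=kq+\Lambda,\qquad \Lambda=\{C_s(j_1,j_2):\ j_1,j_2\in\Z,\ |j_1|,|j_2|\le gK/2\}.
\]
Here $\Lambda\subset\cB(0,g)$, $|\Lambda|\ge g^2K^2/4$ and $|\Lambda-\Lambda|\le4|\Lambda|$. By Lemma \ref{leg}, each point of $G_k$ is joined to each point of $G_{k+1}$ by a leg, to be sailed during $[k\tau,(k+1)\tau]$.

For $k<k_F$, we call $V\in G_k$ \emph{open} if more than half of the legs from $V$ to $G_{k+1}$ are safe. The treatment of the last gate depends on $\alpha$.
\begin{itemize}
\item If $\alpha>0$, the voyage ends in $G_{k_F}$, and all its points are open.
\item If $\alpha=0$, the ship adds a \emph{final approach}: it turns at full rate until it faces $p_w$ and then sails straight to $p_w$. A point of $G_{k_F}$ is open if its final approach is safe.
\end{itemize}

\noindent\textbf{Switching rule.} At each time $k\tau$ with $k<k_F$, select an open point of $G_{k+1}$ that is joined to the present position by a safe leg, and sail that leg. If there is no such point, raise an alarm.

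\medskip
Whether an alarm can occur is governed by the numbers
\[
n_k=|\{i:\ \|p_i(k\tau)-kq\|\le\tfrac12\}|,\qquad n_*=\frac{|\Lambda|}{112K}\ge cK .
\]

\begin{lemma}\label{gate}
If $n_k\le n_*$ for $1\le k<k_F$, and at least half of the points of $G_{k_F}$ are open, then no alarm is raised.
\end{lemma}

\subsection{Congestion of the Traffic}
At particular places and times the traffic can be very dense. The next lemma shows that, in mean square, no choice of headings concentrates it by more than a logarithmic factor.

\begin{lemma}[cf.~\cite{mss}]\label{cong}
Let $M$ obstacles start at mutual distances at least $1$ and move with constant headings and a common speed $v_o\in[0,1]$. Let $\nu(t,z)=|\{i:\|p_i(t)-z\|\le1\}|$. Then, for every $T>0$ and with an absolute constant $C$,
\[
\int_0^T\!\!\int_{\R^2}\nu(t,z)^2\,dz\,dt\le C\,MT\ln(2+T).
\]
\end{lemma}

\subsection{Safe Waypoint Reaching}
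In the following results the traffic is arbitrary but fixed before the draw, and probabilities refer only to $(U_1,U_2)$. The law knows $D$, $C_s$ and $v_o$. It measures the position and velocity of the obstacles within its detection range.

\begin{theorem}\label{t1}
Consider system \eqref{ship} and any traffic \eqref{obs} under Assumptions \ref{a1} and \ref{a2}. Let $2D\le\delta\le L$ and $\alpha=\delta/L$. The guidance law needs a detection range of only $D$. Except with probability at most
\begin{equation}\label{fail}
C\,\frac{L^2C_s^2}{\delta D^3}\,\ln\frac LD ,
\end{equation}
the following statements hold:

\noindent(i) the ship is in $\cB(p_w,\delta)$ at a time $T_F$ with $L/2\le vT_F\le L/\cos\beta$;

\noindent(ii) the trajectory is admissible and safe on $[0,T_F]$;

\noindent(iii) $|\psi(t)|\le\beta$ and the cross track error satisfies $|y(t)|\le\delta$ on $[0,T_F]$.
\end{theorem}

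On shorter voyages the waypoint itself can be reached.

\begin{theorem}\label{t2}
Under Assumptions \ref{a1} and \ref{a2}, let $L\ge2D$ and $\alpha=0$. The guidance law needs a detection range of $2(1+v_o/v)D$. Except with probability at most
\[
C\,\frac{LC_s}{D^2}\,\ln\frac{L}{C_s},
\]
the ship satisfies $p(T_F)=p_w$ at a time $T_F\le L/(v\cos\beta)$, along an admissible and safe trajectory with $|\psi|\le\beta$ and $|y|\le D$.
\end{theorem}

\begin{remark}
The law sails only maneuvers that it has checked, so the exceptional event is an alarm raised while the ship is still safe. If the traffic within distance $CL$ is known at departure, a draw can be tested in advance and repeated if it fails. Whenever the failure bound is below one, the conclusions can then be achieved with certainty.
\end{remark}

\section{Limits of Obstacle Avoidance}
We now construct traffic that defeats every guidance law. Fix an integer $N\ge2$. Divide the circle with center $z$ and radius $R$ into $2N$ equal arcs, starting from the direction $e(0)$, and call every second arc a \emph{slot}. A \emph{ring} has one obstacle in each slot, heading toward $z$. As the ring contracts, its gaps are closed by the time its radius is
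\[
b=\frac{N}{2\pi K}.
\]

\begin{lemma}\label{ring}
Let $R\ge b$. A continuous trajectory that lies in $\cB(z,b)$ at time $(R-b)/v_o$ is not safe on $[0,R/v_o]$.
\end{lemma}

A ship that sees a single ring can keep out of it. We therefore use many interlaced rings that close at the same time, and the difficulty is to keep their starting points separated.

\begin{lemma}\label{pack}
Let $A=10^6$, $w\in\R^2$ and $W\ge b$, and let $\cR$ be a finite set of radii. Let $\kappa_R(z)$ be the fraction of the circle with center $z$ and radius $R$ that lies in $\cB(w,2W)$, and put $\kappa=\sup_z\sum_{R\in\cR}\kappa_R(z)$. Suppose that

\noindent(a) any two radii in $\cR$ that differ by at most $4W+3$ have ratio at most $2$;

\noindent(b) $N\ge AK^2\kappa$;

\noindent(c) $16N(1+W)^2\sum_{R\in\cR}\exp(-R/(AN))<1$.

\noindent Then there is a union of rings satisfying Assumption \ref{a1} such that, for every $R\in\cR$, every point of $\cB(w,W)$ is within $b$ of the center of a ring of radius $R$.
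\end{lemma}

\begin{theorem}\label{t3}
Let $K\ge K_0$. Consider all trajectories that start at the origin and have speed at most $v$, with no limit on turning.

\noindent(i) There is a traffic \eqref{obs} satisfying Assumption \ref{a1} in which no such trajectory is safe up to the time
\[
T=C\,\frac{D^3}{vC_s^2}\ln K .
\]
(ii) Let $L\ge CD^2/C_s$ and
\[
\delta=c\,\min\Big\{L,\ \frac{L^2C_s^2}{D^3\ln(L/D)}\Big\}.
\]
For every finite deadline $T$, there is a traffic \eqref{obs} satisfying Assumption \ref{a1} in which no such trajectory safely reaches $\cB(p_w,\delta)$ by time $T$.
\end{theorem}

\begin{remark}\label{turn}
The cubic range depends on the obstacles holding their course. If each may alter course twice, the range is at most $CD^2/C_s$. To see this, use normalized units, take $T=CK$ and $R=T+2$, and mark $\lceil\pi RK\rceil$ equally spaced stations on the circle of radius $R$ about the origin. For large $C$, the disc of radius $v_oT$ about a station contains more points of $\Z^2$ than there are stations. Each station can thus be assigned its own starting point in $\Z^2\setminus\{0\}$, from which an obstacle reaches it at time $T$ along two straight segments. All obstacles then head for the origin. They form a closed contracting circle with the ship inside, so safety is lost by the time $T+R/v_o$.
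\end{remark}

\section{Obstacles with Different Speeds}
In Theorem \ref{t1}, the common speed is used only through Lemma \ref{cong}. Replacing this lemma gives the following extension, which includes static obstacles.

\begin{theorem}\label{t4}
Let the obstacles have constant velocities with speeds in $[0,v_o]$, and keep the other hypotheses of Theorem \ref{t1}. Its conclusions hold with the following bounds on the failure probability.

\noindent(i) If there are at most $S$ different speeds, the bound is $S$ times \eqref{fail}.

\noindent(ii) For arbitrary speeds, any $\epsilon>0$, and any $\gamma>1$ for which $\mathsf K(\gamma)$ holds, the bound is
\[
C_{\epsilon,\gamma}\,\frac L\delta\,\Big(\frac LD\Big)^{2\gamma-2+\epsilon}K^{-\gamma}.
\]
\end{theorem}

With $\delta=L$, part (ii) and \cite{wolff} give a safe range of at least $c_\epsilon C_sK^{9/4-\epsilon}$ for arbitrary speeds. With \cite{openai} this becomes $c_\epsilon C_sK^{5/2-\epsilon}$. Both exceed the mean free path $C_sK^2$ by a power of $K$, but neither matches Theorem \ref{t3}.

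\section{Result and Discussion}
\subsection{Guaranteed Range and Accuracy}
Consider all traffics \eqref{obs} that satisfy Assumption \ref{a1}. The \emph{guaranteed range} $H$ is the supremum of the distances $vT$ such that each traffic leaves an admissible trajectory that is safe on $[0,T]$. The \emph{guaranteed accuracy} $\delta^\star(L)$ is the infimum of the radii $\delta$ such that, in each traffic, an admissible trajectory safely reaches $\cB(p_w,\delta)$ by the time $L/(v\cos\beta)$.

\begin{corollary}\label{cor}
Under Assumption \ref{a2}, the following statements hold.

\noindent(i) The guaranteed range satisfies
\[
\frac{c}{\ln K}\,\frac{D^3}{C_s^2}\le H\le C\ln K\,\frac{D^3}{C_s^2}.
\]
(ii) If $2D\le L\le cD^2/(C_s\ln K)$, then $\delta^\star(L)=0$.

\noindent(iii) If $CD^2/C_s\le L\le cD^3/(C_s^2\ln K)$, then
\[
\frac{c}{\ln K}\,\frac{L^2C_s^2}{D^3}\le\delta^\star(L)\le C\ln K\,\frac{L^2C_s^2}{D^3}.
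\]
\end{corollary}

\subsection{Discussion}
The positive results use local sensing, constant speed and course deviations of at most $\beta$. The negative results allow complete information, variable speed and instant turns. For any fixed confidence level, these extra capabilities therefore improve the worst-case range by at most a factor $C\ln^2K$. The behavior of the other vessels matters much more: by Remark \ref{turn}, their holding course extends the range by a factor of at least $cK/\ln K$.

The results are scaling laws. The constants are far from optimized and are not intended as operational margins. The model has exact measurements and no disturbances, and the law does not enforce the passing sides prescribed by the COLREGs. The traffic of Theorem \ref{t3} relies on obstacles that do not avoid each other, as in the model of \cite{singh}.

\section{Conclusion}
For any number of constant-heading obstacles with a common speed, a sufficiently large initial spacing is enough for safe finite-time guidance over a distance $D^3/C_s^2$, and no farther, up to logarithmic factors. The attainable waypoint accuracy has been determined to the same precision, and a randomized law with local sensing attains both limits. The exact logarithmic factors, and the exponent of the range for arbitrary obstacle speeds, are not settled here.

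\appendix
\section{Proofs}
All proofs use normalized units.

\subsection{Proof of Lemma \ref{leg}}
The turns of a leg have total length $\lambda=4\beta r_t\le g/3$. They contribute a fixed displacement $d_0$ with $\|d_0\|\le\lambda$. The straight runs have arbitrary nonnegative lengths with sum $v\tau-\lambda$. By barycentric coordinates, legs therefore correspond one-to-one to displacements in $d_0+(v\tau-\lambda)\triangle$. The inscribed disc of this triangle has radius at least $5g-\lambda$, and its center is within $2\lambda$ of $q_0$. It thus contains $\cB(q_0,4g)$. \done

\subsection{Proof of Lemma \ref{gate}}
We first observe that, for any gate $G$ and any curve of length $\ell$,
\begin{equation}\label{count}
|\{V\in G:\ V\text{ is within }C_s\text{ of the curve}\}|\le25(1+K\ell).
\end{equation}
Indeed, these points are covered by at most $1+K\ell$ discs of radius $2C_s$, and each such disc contains at most $25$ grid points. For $\ell\le1/4$ the bound is at most $7K$.

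An obstacle that makes a leg from $G_k$ unsafe is within $g+\tau+C_s<1/2$ of $kq$ at time $k\tau$, so it is counted by $n_k$. Fix such an obstacle $i$, and fix one of the at most $4|\Lambda|$ displacements $d$ between $G_k$ and $G_{k+1}$. The leg from $V$ with this displacement is $V+\Gamma_d(t)$, $0\le t\le\tau$, where $\Gamma_d$ does not depend on $V$. Obstacle $i$ makes it unsafe only if $V$ is within $C_s$ of the curve $p_i(k\tau+t)-\Gamma_d(t)$, whose length is at most $1/4$.

By \eqref{count}, at most $28Kn_k|\Lambda|$ legs from $G_k$ are unsafe. A point that is not open starts at least $|\Lambda|/2$ of them. Hence at most $56Kn_k\le|\Lambda|/2$ points of $G_k$ are not open.

Assumption \ref{a1} gives $n_0=0$, so the initial position is open. From an open point of $G_k$, safe legs lead to more than half of $G_{k+1}$, and at least half of $G_{k+1}$ is open. These two subsets intersect, and the claim follows by induction. \done

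\subsection{Proof of Lemma \ref{cong}}
Fix a Schwartz function $\Phi\ge0$ with $\Phi\ge1$ on $\cB(0,1)$, whose Fourier transform is supported in $\cB(0,1)$. A multiple of the squared inverse transform of an even, nonnegative bump supported in $\cB(0,1/2)$ will do. Define
\[
F(t,z)=\sum_j\Phi(z-p_j(t)),\qquad f_m(z)=\sum_j\ee^{\ii m\theta_j}\Phi(z-s_j),\quad m\in\Z .
\]
Then $\nu\le F$ and $|f_m|\le f_0$. The points $s_j$ are $1$-separated, so $f_0\le C$. Since $\int f_0\le CM$, we have $\|f_m\|_{L^2}^2\le CM$ for every $m$.

Write $\xi=\|\xi\|e(\chi)$ and $r=v_ot\|\xi\|$. By \eqref{ja}, the spatial Fourier transform of $F$ is
\begin{align*}
\hat F(t,\xi)&=\hat\Phi(\xi)\sum_j\ee^{-\ii\xi\cdot s_j}\,\ee^{-\ii r\cos(\theta_j-\chi)}\\
&=J_0(r)\hat f_0(\xi)+\sum_{m\ge1}J_m(r)\,h_m(\xi),
\end{align*}
where $h_m=(-\ii)^m(\ee^{-\ii m\chi}\hat f_m+\ee^{\ii m\chi}\hat f_{-m})$. The functions $h_m$ do not depend on $t$, and $\|h_m\|_{L^2}^2\le CM$.

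Let $m_0=\lceil3T\rceil$. For $t\le T$ and $\xi$ in the support of $\hat\Phi$ we have $r\le T$. Thus \eqref{jb} gives $|J_m(r)|\le(\ee r/(2m))^m\le2^{-m}$ for $m>m_0$. The term with $J_0$ and the terms with $m>m_0$ together have $L^2(d\xi)$ norm at most $C\sqrt M$ at each time.

The remaining terms vanish if $v_o=0$. Otherwise, for $\xi\ne0$, we use $dt\le T\,dt/t=T\,dr/r$ and \eqref{jo} to obtain
\[
\int_0^T\Big|\sum_{m=1}^{m_0}J_m(r)h_m(\xi)\Big|^2dt
\le T\int_\R\Big|\sum_{m=1}^{m_0}J_m(r)h_m(\xi)\Big|^2\frac{dr}{|r|}
=T\sum_{m=1}^{m_0}\frac{|h_m(\xi)|^2}{m}.
\]
The integral of the right side over $\xi$ is at most $CMT\ln(2+T)$. Plancherel's theorem completes the proof. \done

\subsection{Proof of Theorem \ref{t1}}
\emph{Detection range.} The decision at time $k\tau$ involves only paths that start at the present position and last at most $2\tau$. Obstacles farther away than $2\tau+C_s<1$ cannot affect it.

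\emph{The voyage without an alarm.} Every leg sailed is admissible and safe, and has $|\psi|\le\beta$. By \eqref{qb}, all gate points satisfy $|y|\le k_F\alpha g+g\le\delta/4+g$. A leg has length at most $1/4$ and $\delta\ge2$, which gives (iii). At $T_F=k_F\tau$ we have $L-0.8\le x\le L-0.45$, so the ship is within $0.8+\delta/4+g\le\delta$ of $p_w$. The bounds on $T_F$ follow from $v\cos\beta\le\dot x\le v$ and $L\ge2$.

\emph{The probability of an alarm.} An obstacle counted by $n_k$, $k\ge1$, satisfies
\begin{equation}\label{feet}
\|s_i\|\le k\|q\|+v_ok\tau+\tfrac12\le k\tau+\tfrac12\le k .
\end{equation}
Let $\nu_j$ be the counting function of Lemma \ref{cong} for the obstacles with $\|s_i\|\le2^{j+1}$. By Assumption \ref{a1}, there are at most $C4^j$ of them.

Let $2^j\le k<2^{j+1}$. An obstacle moves at most $1/4$ during a leg, so $n_k\le\nu_j(t,kq)$ for every $t\in[k\tau,(k+1)\tau]$. The point $kq$ is uniformly distributed on a rectangle of area $4\alpha g^2k^2$. Averaging over $t$ and $q$ gives, for any $\gamma\ge1$,
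\begin{equation}\label{block}
\sum_{2^j\le k<2^{j+1}}\E\,n_k^\gamma\le\frac{C}{\alpha4^j}\int_{2^j\tau}^{2^{j+1}\tau}\!\!\int_{\R^2}\nu_j(t,z)^\gamma\,dz\,dt .
\end{equation}
For $\gamma=2$, Lemma \ref{cong} bounds the right side by $C2^j(j+1)/\alpha$. We sum over the $j$ with $2^j\le\bar k$. By Lemma \ref{gate} and Markov's inequality, the probability of an alarm is at most
\[
\frac1{n_*^2}\sum_{1\le k\le\bar k}\E\,n_k^2\le\frac{CL\ln L}{\alpha K^2}=\frac{CL^2\ln L}{\delta K^2}.
\]
In physical units this is \eqref{fail}. \done

\subsection{Proof of Theorem \ref{t2}}
\emph{Intermediate gates.} Now $kq$ is uniform on a segment of the $x$-axis of length $2gk$. Let $y_i$ be the ordinate of obstacle $i$. This obstacle is counted by $n_k$ with probability at most $1/(2gk)$, and only if $|y_i(k\tau)|\le1/2$. Put $\eta=|y_i(0)|$.

If $\eta\ge1$, the indices $k$ with this property form an interval $[k_0,k_1]$, possibly empty. Since $y_i$ is affine with slope at most $1$ in absolute value,
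\[
k_0\ge2\eta,\qquad \frac{k_1}{k_0}\le\frac{\eta+1/2}{\eta-1/2}\le1+\frac2\eta .
\]
The sum of $1/k$ over this interval is at most $1/k_0+\ln(k_1/k_0)\le3/\eta$. If $\eta<1$, we use $\sum_{k\le\bar k}1/k\le C\ln L$ instead.

By \eqref{feet}, only starting points in $\cB(0,\bar k)$ matter. Each horizontal strip of unit width contains at most $CL$ of them. Summing over the strips gives $\sum_{k\le\bar k}\E\,n_k\le CL\ln L$. Hence some $n_k$ with $k\le\bar k$ exceeds $n_*$ with probability at most $CL(\ln L)/K$.

\emph{Geometry of the final approach.} Let $V\in G_{k_F}$ and $p_w-V=(X,Y)$, so that $0.45\le X\le0.8$ and $|Y|\le g$. Suppose $Y\ge0$; the other case is symmetric. After a turn through $\phi\ge0$, the offset of $p_w$ normal to the heading is
\[
-X\sin\phi+Y\cos\phi+r_t(1-\cos\phi).
\]
This is nonnegative at $\phi=0$, and negative at $\phi=\beta$ by \eqref{gb}. Since $X>r_t$, the waypoint is straight ahead at the first zero.

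The final heading $\phi$ thus satisfies $|\phi|\le\beta$, and the approach has length $\sigma\le X/\cos\beta\le1.2$. This gives the bounds on $\psi$, $y$ and $T_F$. It also gives the detection range, because $\tau+1.2/v+C_s\le2/v$. The starting point is recovered from $(\sigma,\phi)$ by
\begin{equation}\label{lip}
V=p_w-(\sigma-r_t|\phi|)\,e(\phi)-r_t\big(\sin|\phi|,\ \operatorname{sgn}(\phi)(1-\cos\phi)\big).
\end{equation}
This map is Lipschitz on $[0,1.2]\times[-\beta,\beta]$ with an absolute constant.

\emph{One obstacle makes at most $CK\ln K$ final approaches unsafe.} While turning, the ship follows a translate of an initial part of one of two fixed arcs, each lasting at most $\tau$. As in Lemma \ref{gate}, this accounts for at most $14K$ points $V$.

For the straight run, measure time $t$ from $k_F\tau$. The ship is then at $p_w-(\sigma-vt)e(\phi)$. Let $t_l=lC_s$ for integers $0\le l\le1.2K/v$, and write the position of the obstacle at $t_l$ as $p_w-d_le(\chi_l)$ with $d_l\ge0$. A violation on the straight run during $[t_l,t_l+C_s]$ implies $\sigma-vt_l\ge0$ and
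\[
\|(\sigma-vt_l)e(\phi)-d_le(\chi_l)\|\le2C_s .
\]
It follows that $|\sigma-vt_l-d_l|\le2C_s$ and $d_l\|e(\phi)-e(\chi_l)\|\le4C_s$. So $\sigma$ lies in an interval of length $4/K$, and $\phi$ lies in an interval of length at most $C/(1+Kd_l)$.

This parameter rectangle is covered by $C(1+K/(1+Kd_l))$ squares of side $1/K$. By \eqref{lip}, each square yields boundedly many gate points. The obstacle moves on a line with speed $v_o$, so $Kd_l\ge v_o|l-l_*|$ for some real $l_*$. Summing over $l$ gives at most $CK\ln K$ points.

\emph{The number of such obstacles.} An obstacle that makes a final approach unsafe lies in $\cB(p_w,2/v)$ at time $k_F\tau$. It therefore starts within $CL$ of the origin, which leaves at most $CL^2$ obstacles. Each of them is in $\cB(p_w,2/v)$ at no more than $C$ of the times $k\tau$.

Put $L'=L-1/2$. The event $k_F=k$ requires $k+1>4L'$ and confines $q_1$ to an interval of length $L'/(k(k+1))$, so it has probability at most $C/L$. The expected number of obstacles in $\cB(p_w,2/v)$ at time $k_F\tau$ is therefore at most $CL$.

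Consequently, the expected number of points of $G_{k_F}$ that are not open is at most $CLK\ln K$. This number exceeds $|\Lambda|/2$ with probability at most $CL(\ln K)/K$. By Lemma \ref{gate}, the probability of an alarm is at most $CL\ln(LK)/K$, as claimed. \done

\subsection{Proof of Lemma \ref{ring}}
For $t\le R/v_o$, the obstacles lie on the circle about $z$ of radius $r(t)=R-v_ot$. Every point of this circle is within $2\pi r(t)/N$ of an obstacle, and this is at most $C_s$ once $r(t)\le b$. The function $\|p(t)-z\|-r(t)$ is nonpositive at $t=(R-b)/v_o$ and nonnegative at $t=R/v_o$. At an intermediate zero, the ship is within $C_s$ of an obstacle. \done

\subsection{Proof of Lemma \ref{pack}}
A slot on a circle of radius $R$ has length $\ell_R=\pi R/N$. Condition (c) implies $R\ge AN$, so $\ell_R\ge A$. Any two obstacles of one ring start at least $2R\sin(\pi/(2N))\ge2R/N\ge1$ apart.

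\emph{Random construction.} Tile the plane with squares of side $b/2$, and keep those that meet $\cB(w,W)$. They have diameter less than $b$ and lie in $\cB(w,2W)$. We process all pairs $(Q,R)$, with $Q$ a kept square and $R\in\cR$, in a fixed order.

For each pair, draw a center uniformly from $Q$ and consider the circle of radius $R$ about it. Call a point \emph{free} if it is at distance at least $1$ from the origin and from all starting points placed earlier. If at least half of the length of every slot is free, place one obstacle uniformly in the free part of each slot. Otherwise skip the pair. The resulting traffic satisfies Assumption \ref{a1}. It suffices to show that, with positive probability, no pair is skipped.

\emph{Test sets.} A test set of radius $R$ is the $2$-neighborhood of a slot on a circle of radius $R$ centered in $\Z^2\cap\cB(w,2W+1)$. There are at most $16N(1+W)^2$ of these for each $R$. Each has area at most $4\ell_R+4\pi\le5\ell_R$ and diameter at most $2\ell_R$. The $1$-neighborhood of any slot that occurs in the construction lies in a test set of the same radius.

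Suppose that, at the end, every test set of radius $R$ contains at most $\ell_R/20$ starting points, for each $R\in\cR$. A unit disc covers a length of at most $2\pi$ of any circle. At every stage, the part of a slot that was not free then had length at most $2\pi(\ell_R/20+1)\le\ell_R/2$. In this case no pair was skipped.

\emph{The number of points in a test set.} Fix a test set $U$ of radius $R$. Let $X_{Q,R'}$ be the number of points that the pair $(Q,R')$ places in $U$. If it is nonzero, then $|R-R'|\le4W+3$, so $R'\ge R/2$ by (a). The points of that ring are then at least $\ell_R/\pi$ apart. Comparing areas gives
\[
0\le X_{Q,R'}\le(1+4\pi)^2<200 .
\]
Given the past and the center, each new point has density at most $2/\ell_{R'}$ with respect to arc length. Averaging over the center, the conditional expectation of $X_{Q,R'}$ given the past is at most the deterministic number
\begin{align*}
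\mu_{Q,R'}&=\frac{4N}{|Q|}\int_Q\int_0^{2\pi}\mathbf 1_U\big(z+R'e(\theta)\big)\frac{d\theta}{2\pi}\,dz\\
&=\frac{4N}{|Q|}\int_U\int_0^{2\pi}\mathbf 1_Q\big(z-R'e(\theta)\big)\frac{d\theta}{2\pi}\,dz .
\end{align*}
The squares have disjoint interiors and lie in $\cB(w,2W)$. By (b),
\[
\mu:=\sum_{Q,R'}\mu_{Q,R'}\le\frac{16N\kappa|U|}{b^2}=\frac{64\pi^2K^2\kappa|U|}{N}\le\frac{320\pi^2}{A}\,\ell_R\le\frac{\ell_R}{80}.
\]
Let $X=\sum X_{Q,R'}$. Since $\ee^s\le1+2s$ on $[0,1]$, successive conditioning gives $\E\exp(X/200)\le\exp(2\mu/200)$. Therefore
\[
\Pr(X>\ell_R/20)\le\exp(-\ell_R/8000)\le\exp(-R/(AN)).
\]
By (c), the sum of these probabilities over all test sets is less than one. \done

\subsection{Proof of Theorem \ref{t3}}
(i) Apply Lemma \ref{pack} with
\[
w=0,\qquad N=\lceil AK^2\rceil,\qquad R=8AN\ln K,\qquad \cR=\{R\},\qquad W=R/v_o .
\]
Here $W\ge b$, condition (a) is trivial, and (b) holds because $\kappa\le1$. The left side of (c) equals $16N(1+W)^2K^{-8}\le CK^{-2}\ln^2K$, which is less than one for large $K_0$.

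At time $(R-b)/v_o$ the ship is in $\cB(0,W)$, and hence within $b$ of the center of a ring. By Lemma \ref{ring}, it loses safety by the time $R/v_o\le CK^2\ln K$.

(ii) Let $L\ge C_1K$, and set
\begin{gather*}
w=p_w,\qquad W=c_1\min\Big\{L,\frac{L^2}{K^2\ln L}\Big\},\qquad h=\frac{v_oW}{3v},\\
R_0=\frac{v_oL}{2v},\qquad N=\Big\lfloor\frac{R_0}{5A\ln L}\Big\rfloor .
\end{gather*}
Let $\cR$ consist of the radii $R_k=R_0+kh$, $k=0,1,\dots$, up to the first one with $R_k/v_o\ge T$. We choose $c_1\le1$ small, and then $C_1$ and $K_0$ large. The constants $c,C$ below do not depend on these choices.

We have $cL/\ln L\le N\le CL/\ln L$, and hence $W/b\ge c\,c_1\min\{K\ln L,\ L/K\}$. We can therefore arrange that $W\ge b$ and $vb/v_o\le W/3$. We can also arrange that $4W+3\le R_0$, which gives (a).

For any center, at most $4W/h+1\le C$ of the circles with radii in $\cR$ meet $\cB(w,2W)$. Each has at most a fraction $2W/R_0$ of its length in that disc. Thus
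\[
\kappa\le CW/L\le Cc_1L/(K^2\ln L),
\]
and (b) holds for small $c_1$.

Finally, $h\ge cb$ gives $N/h\le CK\le CL$, so
\[
\sum_k\exp\Big(-\frac{R_k}{AN}\Big)\le L^{-5}\Big(1+\frac{AN}{h}\Big)\le CL^{-4}.
\]
Since $16N(1+W)^2\le CL^3$, condition (c) holds for large $K_0$.

Take the traffic given by Lemma \ref{pack}, and suppose that the ship is in $\cB(p_w,W/3)$ at a time $t\le T$. Then $t\ge L/(2v)=R_0/v_o$, so some $t_k=R_k/v_o$ satisfies $0\le t-t_k\le W/(3v)$. At the time $t_k-b/v_o$, the distance of the ship from $p_w$ was at most
\[
W/3+v(t-t_k)+vb/v_o\le W .
\]
It was therefore within $b$ of the center of a ring of radius $R_k$. By Lemma \ref{ring}, it lost safety by the time $t_k\le t$. This proves (ii) with $\delta=W/3$. \done

\subsection{Proof of Theorem \ref{t4}}
Lemma \ref{gate}, and the proof of Theorem \ref{t1} up to \eqref{block}, use only that the speeds are at most $v_o$.

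(i) Split $\nu_j=\sum_{l=1}^S\nu_{j,l}$ according to speed. Then $\nu_j^2\le S\sum_l\nu_{j,l}^2$. Apply Lemma \ref{cong} to each class, and note that the class sizes add up to at most $C4^j$.

(ii) Let $w_i$ be the velocity of obstacle $i$, and rescale space and time by $\varrho=2^{-j}$. On the time interval in \eqref{block}, $\nu_j$ becomes the sum of the indicator functions of the sets
\[
\{(z,t):\ \|z-\varrho s_i-tw_i\|\le\varrho,\ \tfrac14\le t\le\tfrac12\},\qquad \|\varrho s_i\|\le2 .
\]
We apply the projective map $(z,t)\mapsto(z/t,1/t)$, which is the standard passage between the Nikodym and Kakeya problems \cite{tao}. Its Jacobian is bounded above and below on this slab. It sends the set of obstacle $i$ into
\[
\{(z',t'):\ \|z'-w_i-t'\varrho s_i\|\le4\varrho,\ 2\le t'\le4\}.
\]
This set is covered by boundedly many unit tubes of radius $\varrho$ with direction $(\varrho s_i,1)$. By Assumption \ref{a1}, these directions are $c\varrho$-separated for different $i$. The tubes thus split into boundedly many families to which $\mathsf K(\gamma)$ applies.

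Undoing the scaling, the integral in \eqref{block} is at most $C_{\epsilon,\gamma}8^j2^{j(2\gamma-3+\epsilon)}$. Summing over $2^j\le\bar k$ gives
\[
\sum_{1\le k\le\bar k}\E\,n_k^\gamma\le C_{\epsilon,\gamma}L^{2\gamma-2+\epsilon}/\alpha .
\]
Markov's inequality with $n_*\ge cK$, together with Lemma \ref{gate}, gives the claim. \done

\subsection{Proof of Corollary \ref{cor}}
A failure bound of at most $1/2$ implies that a suitable trajectory exists in every traffic. For (i), use Theorem \ref{t1} with $\delta=L=cK^2/\ln K$, and Theorem \ref{t3}(i). Statement (ii) follows from Theorem \ref{t2}.

In (iii) we have $\ln K\le\ln L\le2\ln K$. Take $\delta=C'L^2(\ln K)/K^2$, with $C'\ge2$ large enough to make \eqref{fail} at most $1/2$. On the stated range of $L$, with $c$ small, this $\delta$ lies in $[2,L]$. Theorem \ref{t1} gives the upper bound, and Theorem \ref{t3}(ii) gives the lower bound. \done

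\begin{thebibliography}{99}
\bibitem{singh} B. Singh, K. Ahmadi Dastgerdi, N. Athanasopoulos, W. Naeem and B. Lecallard, Provably safe finite-time guidance for marine vehicles, arXiv:2402.06291, 2024.
\bibitem{fiorini} P. Fiorini and Z. Shiller, Motion planning in dynamic environments using velocity obstacles, \emph{Int. J. Robotics Research} 17, 1998.
\bibitem{trende} M. Trende and P. \"Ogren, Least restrictive halfplane control barrier functions for an autonomous hydrofoil boat with moving obstacles, arXiv:2611.34463, 2026.
\bibitem{sah} C. K. Sah, B. Banday and J. Keshavan, Adversarially robust geometric safety certificates for nonholonomic robots against maneuvering obstacles, arXiv:2609.37126, 2026.
\bibitem{matveev} A. S. Matveev, M. C. Hoy and A. V. Savkin, Reactive kinematic navigation among moving and deforming obstacles with global proofs, arXiv:1403.4929, 2014.
\bibitem{chernousko} F. L. Chernous'ko, A problem of evasion from many pursuers, \emph{J. Appl. Math. Mech.} 40, 1976.
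\bibitem{balister} P. Balister, B. Bollob\'as, B. Narayanan and A. Shaw, Catching a fast robber on the grid, arXiv:1609.01002, 2016.
\bibitem{gillott} B. Gillott, A covering pursuit game, arXiv:2504.14265, 2025.
\bibitem{karaman} S. Karaman and E. Frazzoli, High-speed flight in an ergodic forest, \emph{Proc. IEEE ICRA}, 2012.
\bibitem{canny} J. Canny and J. Reif, New lower bound techniques for robot motion planning problems, \emph{Proc. IEEE FOCS}, 1987.
\bibitem{mss} G. Mockenhaupt, A. Seeger and C. D. Sogge, Wave front sets, local smoothing and Bourgain's circular maximal theorem, \emph{Ann. of Math.} 136, 1992.
\bibitem{sheri} A. Govindan Sheri, $L^2$ estimates for a Nikodym maximal function associated to space curves, arXiv:2210.14857, 2022.
\bibitem{pivtoraiko} M. Pivtoraiko, R. A. Knepper and A. Kelly, Differentially constrained mobile robot motion planning in state lattices, \emph{J. Field Robotics} 26, 2009.
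\bibitem{valiant} L. G. Valiant and G. J. Brebner, Universal schemes for parallel communication, \emph{Proc. ACM STOC}, 1981.
\bibitem{watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.
\bibitem{wolff} T. Wolff, An improved bound for Kakeya type maximal functions, \emph{Rev. Mat. Iberoamericana} 11, 1995.
\bibitem{openai} OpenAI, The Kakeya maximal conjecture in three dimensions, preprint, github.com/openai/math, 2026.
\bibitem{tao} T. Tao, The Bochner--Riesz conjecture implies the restriction conjecture, \emph{Duke Math. J.} 96, 1999.
\end{thebibliography}
\end{document}
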